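# A Square-Root Law for Hub Covers: Matching 3-Connected Queries on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hub covers were introduced to speed up subgraph matching. We study how their size controls the cost of matching when the data graph is planar. Suppose that the query has $k$ vertices and a hub cover of size $h$, and that the data graph has $n$ vertices. If the query is 3-connected, we find a cheapest match and build a compact representation of all matches in deterministic time $k^{O(\sqrt h)}n^{O(1)}$. The same bound holds for every connected query when both graphs are drawn in the plane and matches must preserve the cyclic order of edges. The exponent cannot be reduced to $o(\sqrt h)$ unless $\kappa$-cliques in $N$-vertex graphs can be found in time $f(\kappa)N^{o(\kappa)}$. Without the order requirement, matching 2-connected queries is $\mathcal{NP}$-complete even with one hub.

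The algorithm rests on a decomposition theorem. For fixed $d$, we compute $2^{O(\sqrt h)}n^{O(1)}$ regions of a planar triangulation. For any $h$ vertices, some of these regions form a recursive decomposition in which each boundary meets the distance-$d$ neighborhood of those vertices in $O(\sqrt h)$ points.

**Keywords:** hub cover, query processing, subgraph isomorphism, planar graph decomposition, circle packing

## 1. Introduction

A graph query asks for the copies of a query graph $P$ in a data graph $G$. The approach that grew out of Jamil (2011) organizes this search around a few query vertices whose neighborhoods contain the whole query.

**Definition 1.** A set $H$ of vertices is a *hub cover* if every edge has both ends in the closed neighborhood of a single vertex of $H$.

Yelbay et al. (2016) study how to find small hub covers in planar graphs, with fingerprint and image databases as the intended application. Their motivation is that a query with few hubs should be cheap to answer. We examine that premise. A query with few hubs can be arbitrarily large, so algorithms that are exponential in the query size do not address it.

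Let $k=|V(P)|$ and $n=|V(G)|$, and suppose that $P$ has a hub cover of size at most $h$. Our contributions are as follows.

(i) For planar $G$ and 3-connected $P$, matching takes deterministic time $k^{O(\sqrt h)}n^{O(1)}$. The same holds for order-preserving matches of any connected plane query in a plane data graph (Theorem 3.6).

(ii) The square root in (i) is optimal, unless $\kappa$-Clique can be solved in time $f(\kappa)N^{o(\kappa)}$ (Theorem 4.1).

(iii) For ordinary matches, the problem becomes $\mathcal{NP}$-complete with $h=1$ if $P$ is only 2-connected, or if $G$ is one vertex away from planar (Proposition 3.1).

(iv) A planar triangulation has one family of $2^{O(\sqrt h)}n^{O(1)}$ regions that decomposes the neighborhood of *every* set of $h$ vertices with boundaries of size $O(\sqrt h)$. The neighborhood may have any fixed radius (Theorem 3.5).

The last result is the main tool. Its difficulty is that we do not know where the hubs lie in the data graph, and their neighborhoods have unbounded size. We represent the data graph by a circle packing and cut it along lines that pass near few hubs. Such a line may still cross one hub's neighborhood many times, so we reroute it along short paths through that neighborhood. We show that each rerouted boundary can be recovered from only five lines and the few hubs near them.

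## 2. Review of Related Literature

Eppstein (1999) used the layering of Baker (1994) to solve planar subgraph isomorphism in time $2^{O(k\log k)}n$, and Dorn (2010) improved this to $2^{O(k)}n$. Fomin et al. (2022) and Nederlof (2020) obtained time $2^{\tilde O(\sqrt k)}n^{O(1)}$ for restricted queries, including connected queries of bounded degree. These bounds are superpolynomial in $k$ even when $h=1$. For 3-connected queries, layering and dynamic programming in the style of Matoušek and Thomas (1992) give $k^{O(h)}n^{O(1)}$. Marx and Pilipczuk (2014) classify many other parameterizations.

The closest work is Theorem 1.3 of Marx, Pilipczuk and Pilipczuk (2026). They sample a tree decomposition of a subgraph. With probability $2^{-O(\sqrt h\log^2h)}n^{-O(1)}$, the subgraph contains the distance-$d$ neighborhood of an unknown set of $h$ vertices, and each bag meets that neighborhood in $O(\sqrt h\log^6h)$ vertices. Combining their theorem with a dynamic program like the one in Section 3.3 would give a randomized matching algorithm with running time $k^{O(\sqrt h\log^6h)}n^{O(1)}$. Our decomposition removes all the logarithmic factors and the randomness, and so reaches the exponent of our lower bound. Their theorem covers $K_{3,t}$-minor-free graphs, whereas ours covers only planar graphs.

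Several ingredients have earlier sources. Separators were derived from circle packings by Miller et al. (1997); see also Har-Peled (2011). Recursive cutting along lines follows Arora (1998), and our pricing of vertices by scale is in the spirit of Kisfaludi-Bak et al. (2021). Lemma 3.2 is a weak form of a result of Nederlof et al. (2023). Marx and Pilipczuk (2015) route separators through unknown centers along shortest paths. Decompositions with connected sides go back to Seymour and Thomas (1994).

## 3. Matching Queries on Planar Graphs

We first formulate the problem. We then give the decomposition algorithm and use it to answer queries.

### 3.1. Problem Formulation

Graphs are simple, queries have no isolated vertices, and $n\ge4$. A *match* is an injective map $V(P)\to V(G)$ that sends edges to edges. We allow label constraints: every query vertex and edge may have a list of permitted images. If both graphs are drawn in the plane, a match is *ordered* when it preserves the clockwise order of the edges at every vertex.

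Some restriction on the input is necessary.

**Proposition 3.1.** *Deciding whether a match exists is $\mathcal{NP}$-complete for queries with one hub in each of the following cases:*

*(a) $G$ is planar and $P$ is 2-connected;*

*(b) $P$ is planar and 3-connected, and $G$ becomes planar after one vertex is deleted.*

*Proof.* We reduce from unary 3-Partition and from Hamiltonicity of cubic planar graphs, both of which are $\mathcal{NP}$-complete (Garey and Johnson, 1979).

For (a), let $a_1,\dots,a_{3t}\in(b/4,b/2)$ have sum $tb\ge4$. Form $P$ from disjoint paths on $a_1,\dots,a_{3t}$ vertices by adding two vertices adjacent to all others. Form $G$ in the same way from $t$ paths on $b$ vertices. Both graphs are planar and 2-connected. Degrees force the added vertices to map to the added vertices. Hence a match exists exactly when the short paths tile the long ones.

For (b), add a universal vertex to a cubic planar graph and ask for a spanning wheel. □

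Fix an integer $d\ge1$. Hidden constants may depend on $d$. Let $N^d[H]$ be the set of vertices within distance $d$ of $H$. We need only that $N^d[H]=V(P)$ for some set $H$ with $|H|\le h$. A hub cover satisfies this with $d=1$.

Add edges to a drawing of $G$ to obtain a triangulation $T$ with face set $\Phi$. For $W\subseteq\Phi$, let $\operatorname{int}W$ be the set of vertices all of whose faces lie in $W$. Let $\partial W$ be the set of vertices with faces both in and outside $W$. A *region* is either $\Phi$ or the set of faces on one side of a cycle of $T$.

**Definition 2.** A family $\mathcal F$ of pairs $(W,S)$, where $W$ is a region and $S\subseteq\partial W$, *decomposes* $X\subseteq V(T)$ if some of its members form a rooted tree with these properties:

- The root is $(\Phi,\emptyset)$, and the region of each leaf is a single face.
- The region of each inner node is partitioned by the regions of its two or three children.
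- Every node satisfies $S=\partial W\cap X$.

### 3.2. Decomposition Algorithm with a Performance Guarantee

We construct one small family that decomposes $N_T^d[H]$ for every $H\subseteq V(T)$ with $|H|\le h$. We may assume $1\le h\le n$.

**The layout.** By Koebe's theorem, $T$ is the tangency graph of discs with disjoint interiors. Mohar (1993, 1997) gives a deterministic algorithm that approximates the centers and radii of such a packing in time polynomial in $n$ and the number of bits of precision. The ratio of the largest to the smallest radius in this packing is $n^{O(n)}$; see also Dong et al. (2020, Corollary 2.10).

Scale the packing so that all radii are at least $2n+20$. Approximate the centers and radii by integers with error at most 1, and subtract 3 from each radius. This gives disjoint discs with centers $p(v)$ and radii $r(v)\ge2n+16$, of polynomial bit length, such that

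$$|p(u)-p(v)|\le r(v)+2r(u)\qquad\text{whenever } uv\in E(T)\text{ and } r(u)\le r(v). \tag{1}$$

By comparing areas, at most $(R/t+2)^2$ discs of radius at least $t$ meet a ball of radius $R$. We call this the *packing bound*.

Order the vertices by radius, breaking ties arbitrarily. The words *larger* and *smaller* refer to this order. Let $T_z$ be the subgraph induced by $z$ and all smaller vertices. Let $d_z(u)$ be the distance from $z$ to $u$ in $T_z$, which is infinite if there is no such path, and put

$$B(z)=\{u:d_z(u)\le d\}.$$

Fix a breadth-first tree from $z$ in $T_z$, and let $\pi(z,u)$ be its path to $u$.

**Lemma 3.2.** *For each $u$, only $O(1)$ vertices $z$ satisfy $d_z(u)\le d+1$.*

*Proof.* Follow a shortest path from $u$ to $z$ in $T_z$. Call a vertex a *record* if it is larger than all earlier ones. The first record is $u$ and the last is $z$. By (1), the disc of the record following $x$ comes within $3(d+1)r(x)$ of $p(x)$. The packing bound leaves $O(1)$ choices for each of at most $d+1$ successive records. □

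**The forest of a hub set.** Given $H$, write $X=N_T^d[H]$ and $\delta(u)=\operatorname{dist}_T(H,u)$. The *root* of $u\in X$ is the largest vertex that lies on any shortest path from $H$ to $u$. Let $Z$ be the set of roots.

If $u$ has root $z$, then $u\in B(z)$ and $\delta(u)=\delta(z)+d_z(u)$. Every vertex $v$ of $\pi(z,u)$ also has root $z$. Indeed, $z$ lies on a shortest path from $H$ to $v$, and every such path extends to a shortest path to $u$. The paths $\pi(z,u)$ therefore form a forest $F$ on $X$, with one tree of depth at most $d$ for each root.

Every $z'\in Z$ satisfies $\delta(z')+d_{z'}(u)\ge\delta(u)$, with equality only if $z'$ lies on a shortest path from $H$ to $u$. This gives a local rule.

> **Rule R.** Minimize $\delta(z)+d_z(u)$ over the vertices $z\in Z$ with $u\in B(z)$. The vertex $u$ belongs to $X$ exactly when this minimum exists and is at most $d$. In that case its root is the largest minimizer.

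Each $z\in Z$ is its own root, so $B(z)$ contains a vertex of $H$. Lemma 3.2 gives $|Z|=O(h)$. Fix a power of two $\eta=O(\sqrt h)$ such that $|Z|\le\eta^2$ for every choice of $H$, and put $m=32\eta^2$.

**Cuts.** Give each face an *anchor*, which is an integer point in the disc of its smallest vertex. The discs are large enough for all anchors to be chosen distinct. Let $A(z)$ be the set of anchors of the faces incident with a vertex of $B(z)$. Each of these lies in the disc of a vertex $w$ with $d_z(w)\le d+1$. By (1), $A(z)$ lies within distance $\alpha r(z)$ of $p(z)$, where $\alpha=3d+4$.

Translate the layout so that all anchors lie in a square $[0,2^L)^2$, with $L=n^{O(1)}$. A *box* is a half-open axis-parallel rectangle in this square. Its *scale* $s$ is the least power of two that is at least its longer side. A box is *admissible* if it contains at least two anchors and its coordinates are multiples of $s/m$. There are at most $|\Phi|L(m+1)^4$ admissible boxes.

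Fix a longer side of each admissible box $Q$. A *cut* $(Q,\ell)$ consists of $Q$ and a line $\ell$ perpendicular to that side, through its middle third, at a multiple of $s/m$. Each admissible box has between $4\eta^2$ and $m$ cuts. A cut produces two boxes, each of which is admissible if it contains at least two anchors. Points of $\ell$ belong to its upper or right side.

The cut *hits* $z$ if $A(z)$ meets $Q$ and has points on both sides of the whole line $\ell$. The *level* of $z$ for this cut is the least integer $i\ge0$ with $r(z)\ge2^{-i}s/\eta$. Its *price* is $1+2i$.

**Lemma 3.3.** *A cut hits $O(2^i\eta)$ vertices of level at most $i$.*

*Proof.* First let $z$ be hit with $r(z)\ge s$. Some anchor in $Q$ lies in the disc of a vertex $w$ with $d_z(w)\le d+1$. Let $x$ be the first vertex of radius at least $s$ on a shortest path from $w$ to $z$ in $T_z$. By (1), the disc of $x$ is within $\alpha s$ of $Q$. The packing bound leaves $O(1)$ choices for $x$, and Lemma 3.2 then leaves $O(1)$ choices for $z$.

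Now let $t\le r(z)<2t$, where $t\le s$. If $z$ is hit, then $p(z)$ is within $2\alpha t$ of both $Q$ and $\ell$. The discs of all such vertices lie in one rectangle of dimensions $O(s)\times O(t)$, so there are $O(s/t)$ of them. Sum over the powers of two $t$ from $2^{-i}s/\eta$ to $s$. □

Call a set of vertices *cheap* for a cut if the cut hits all its members and their total price is at most $\beta\eta$. The next lemma fixes the constant $\beta$.

**Lemma 3.4.** *For a sufficiently large constant $\beta$, the following hold.*

*(a) If $|Z|\le\eta^2$, every admissible box has a cut for which the hit vertices of $Z$ form a cheap set.*

*(b) Every cut has $2^{O(\eta)}$ cheap sets, and they can be listed in time $2^{O(\eta)}n^{O(1)}$.*

*Proof.* (a) Call $z$ *tiny* if $2\alpha r(z)<s/m$. A tiny vertex is hit by at most one cut of the box. Discard the cuts that hit a tiny vertex of $Z$. At least $3\eta^2$ cuts remain.

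A vertex that is not tiny is hit by at most $4\alpha r(z)m/s$ cuts. If its level is $i\ge1$, this number is $O(2^{-i}\eta)$, so the vertex contributes $O(\eta)$ to the total price over all cuts. By Lemma 3.3, the vertices of level 0 contribute $O(\eta)$ to each cut. The total price of the hit vertices of $Z$, summed over the remaining cuts, is thus $O(\eta^3)$. Some remaining cut has price $O(\eta)$.

(b) By Lemma 3.3,

$$\sum_{z\text{ hit}}2^{-\operatorname{price}(z)}\le\sum_{i\ge0}O(2^i\eta)\,4^{-i}=O(\eta).$$

The number of cheap sets is therefore at most

$$2^{\beta\eta}\prod_{z\text{ hit}}\bigl(1+2^{-\operatorname{price}(z)}\bigr)=2^{O(\eta)}.$$

Subsets of cheap sets are cheap, so backtracking lists them within the stated time. □

**Views.** A *view* consists of a cut $(Q,\ell)$, a set $Y$, and a function $\delta:Y\to\{0,\dots,d\}$. Here $Y$ is a union of at most five sets, each of which is cheap for some cut. There are $2^{O(\eta)}n^{O(1)}$ views, and $|Y|\le5\beta\eta$ in each.

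The cut divides the faces into three *classes*, according to whether the anchor lies in the first part of $Q$, in the second part, or outside $Q$. A vertex is *mixed* if its faces do not all lie in one class.

For a forest $F'\subseteq T$, let $M(F')$ be the dual graph of $T$ without the edges dual to $F'$. It is connected and has maximum degree at most three. We use the following terms for such a graph $M$.

- A *piece* is a component of the subgraph induced by one class. Contracting each piece gives the *quotient graph*.
- A set $W\subseteq\Phi$ is *round* if $W$ and $\Phi\setminus W$ are both nonempty and connected in $M$. By the duality between minimal cuts and cycles, a round set is a region.
- Let $x$ be a component of the subgraph induced by one class or by the union of two classes. For every component $K$ of $M-x$, the sets $K$ and $\Phi\setminus K$ are *seeds*. Seeds are round unions of pieces, and the quotient graph determines them.

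Let $W$ be a round union of pieces, and suppose that two of its pieces have neighbors outside $W$. We *split* $W$ by taking a spanning tree of its pieces in the quotient graph and deleting an edge on the path between those two pieces. Both resulting parts are connected and adjacent to $\Phi\setminus W$, so both are round. We fix one such split for each $W$ in each view.

**Algorithm 1**

1. **Input:** a triangulation $T$ and an integer $h$.
2. Put into $\mathcal F$ the pair $(\Phi,\emptyset)$ and all pairs $(\{f\},S)$, where $f$ is a face and $S$ is a subset of its vertices.
3. **For** every view $(Q,\ell,Y,\delta)$ **do**:
   - Apply Rule R to every mixed vertex $u$, with $Y$ in place of $Z$. Let $F_0$ be the union of the paths $\pi(z,u)$ over those $u$ that receive a root $z$. Skip the view if $F_0$ contains a cycle.
   - Generate the seeds of $M(F_0)$, and split each one recursively for as long as possible.
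   - For every set $W$ so generated, put $S=\partial W\cap V(F_0)$. Add $(W,S)$ to $\mathcal F$ if $|S|\le(2d+1)|Y|$.
4. **Return** $\mathcal F$.

**Theorem 3.5.** *For fixed $d$, Algorithm 1 runs in deterministic time $2^{O(\sqrt h)}n^{O(1)}$ on any planar triangulation $T$. Every pair $(W,S)$ in its output has $|S|=O(\sqrt h)$. The output decomposes $N_T^d[H]$ for every set $H$ of at most $h$ vertices.*

*Proof.* A view has polynomially many seeds, and each seed generates fewer than $2|\Phi|$ sets. The bounds on the time and on $|S|$ follow.

Fix $H$, together with its $X$, $Z$, $\delta$ and $F$, and write $M=M(F)$.

*Step 1: the views that belong to $H$.* Starting from the full square, divide every admissible box by a cut from Lemma 3.4(a). This gives a finite binary *box tree* whose leaves contain at most one anchor each.

Let $Q$ be an inner node. Consider its own cut and the at most four ancestor cuts that created its sides. Let $Y\subseteq Z$ consist of the roots hit by these cuts. Together with the cut of $Q$ and the true values of $\delta$, this is a view, which we call the *true view* at $Q$.

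We claim that

$$u\text{ mixed},\quad z\in Z,\quad u\in B(z)\quad\Longrightarrow\quad z\in Y. \tag{2}$$

The set $A(z)$ contains the anchors of all faces at $u$. If these meet both parts of $Q$, the cut of $Q$ hits $z$. Otherwise, one of them lies in $Q$ and another lies outside $Q$. The line through some side of $Q$ separates the two, and the ancestor cut that created this side hits $z$. This proves (2).

*Step 2: a true view computes the pieces of $M$.* By (2), Rule R gives the same answer for a mixed vertex with $Y$ as with $Z$. Hence $F_0$ is the union of the paths of $F$ from the mixed vertices of $X$ to their roots.

Starting from $F_0$, add the remaining edges of $F$ in order of depth. Each added edge joins a parent to a child $u$ that is not mixed and has no incident forest edge yet. After the dual edge is removed, its two faces remain connected by a path around $u$, and this path stays within one class. Thus neither the pieces nor their adjacencies change.

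It follows that $M(F_0)$ and $M$ have the same pieces and the same quotient graph. In particular, every set generated by a true view is round in $M$.

*Step 3: the boundaries are small.* Let $W$ be generated by a true view, and let $C$ be its bounding cycle. We show that each tree of $F$ that meets $C$ does so in a single path, possibly of length zero.

Suppose not. Then the tree contains a path that has both ends on $C$ and shares no other vertex and no edge with $C$. This path divides one side of $C$ into two nonempty sets of faces with no edge of $M$ between them. That contradicts the roundness of $W$.

Each end of the intersection path is incident with an edge of $C$ outside $F$. The dual of that edge belongs to $M$ and joins different pieces, so it joins different classes. Both ends are therefore mixed. Consequently, the whole path lies in $F_0$, and its root lies in $Y$ by (2). The path has at most $2d+1$ vertices, so

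$$\partial W\cap X=\partial W\cap V(F_0),\qquad|\partial W\cap X|\le(2d+1)|Y|.$$

Hence the algorithm adds $(W,\partial W\cap X)$ to $\mathcal F$.

*Step 4: the regions can be divided down to faces.* Let $\mathcal R$ consist of all single faces and all sets generated by true views. We show that each $W\in\mathcal R$ with more than one face is a disjoint union of two or three members of $\mathcal R$.

Let $W$ be generated at $Q$. If it is split there, we are done. Otherwise, all edges of $M$ leaving $W$ start in one piece $x\subseteq W$. Since $\Phi\setminus W$ is connected, it is a component of $M-x$.

The nonempty classes at $Q$ correspond to neighbors of $Q$ in the box tree, with the outside class corresponding to the parent. Move to the neighbor $Q'$ that corresponds to the class of $x$.

If $Q'$ is an inner node, that class is the union of the two classes at $Q'$ that do not point back to $Q$. Thus $W$ is a seed at $Q'$. If it is split there, we are again done. If not, the piece at $Q'$ from which its edges leave is contained in $x$. Repeating the move therefore never takes us back along the edge just used.

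As the box tree is finite, we either find a split or reach a leaf. In the latter case, $x$ is a single face. Then $M-x$ has at most three components, one of which is $\Phi\setminus W$. So $W$ is the disjoint union of $x$ and one or two other components. These components are seeds at the parent of the leaf, as required.

Finally, choose a face $f$ that is not a cut vertex of $M$. The set $\Phi\setminus\{f\}$ is a seed at the parent of the leaf containing the anchor of $f$. Divide $\Phi$ into $\{f\}$ and this seed, and apply Step 4 recursively. By Step 3, the resulting tree satisfies Definition 2. □

### 3.3. The Matching Algorithm

We store the answer to a query as a *circuit*, in the manner of factorized databases (Olteanu and Závodný, 2015). Each gate represents a set of maps with a common domain in $V(P)$. An input gate holds one map or the empty set. A union gate takes the union, not necessarily disjoint, of sets with the same domain. A product gate combines sets with disjoint domains in all possible ways.

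Let $c(P)$ be the largest number of components that remain after at most two vertices are deleted from $P$. Thus $c(P)=1$ for 3-connected queries, and $c(P)\le2$ for Hamiltonian queries.

**Theorem 3.6.** *Fix $d$. Suppose we are given a planar graph $G$, a query $P$, and an integer $h$ such that $N_P^d[H]=V(P)$ for some set $H$ of at most $h$ vertices. The following can be computed deterministically.*

*(a) A circuit for all matches, in time $(2^{c(P)}k)^{O(\sqrt h)}n^{O(1)}$. For 3-connected $P$, this is $k^{O(\sqrt h)}n^{O(1)}$.*

*(b) If $P$ is connected and both graphs are drawn in the plane, a circuit for all ordered matches, in time $k^{O(\sqrt h)}n^{O(1)}$.*

*Proof.* We may assume that $P$ is planar. Compute $\mathcal F$ by Algorithm 1.

(a) A *state* consists of a pair $(W,S)\in\mathcal F$, a set $U\subseteq V(P)$, a match $\psi$ of $P[U]$ with image in $S$, and a union $I$ of components of $P-U$. A *completion* of the state is a map $I\to\operatorname{int}W$ that extends $\psi$ to a match of $P[U\cup I]$.

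To count the states, contract the components of $P-U$. By Euler's formula, at most $2|U|$ of them have three or more neighbors in $U$. The others have at most $4|U|+1$ distinct neighborhoods, and each such neighborhood is shared by at most $c(P)$ components. Since $|U|\le|S|=O(\sqrt h)$, there are $(2^{c(P)}k)^{O(\sqrt h)}n^{O(1)}$ states.

We create a gate for each state, in increasing order of $|W|$. For a single face, the gate holds the empty map if $I=\emptyset$, and the empty set otherwise.

For larger $W$, consider all choices of two or three states $(W_i,S_i,U_i,\psi_i,I_i)$ whose regions partition $W$. Put $U'=\bigcup U_i$, and call the choice *compatible* if:

- the maps $\psi_i$ agree on common vertices, and their union $\psi'$ is a match of $P[U']$;
- $U\subseteq U'$, $\psi'$ extends $\psi$, and $\psi'(U'\setminus U)\subseteq\operatorname{int}W$;
- $I$ is the disjoint union of $U'\setminus U$ and the sets $I_i$.

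For each compatible choice, take the product of the chosen gates with the single map $\psi'|_{U'\setminus U}$. The new gate is the union of these products. The construction takes time polynomial in $n$ and the number of states.

By induction, each gate contains only completions. The combined map is injective because the sets $\operatorname{int}W_i$ are pairwise disjoint and avoid every $\partial W_j$. Its edge constraints hold because every edge of $P[U\cup I]$ lies in $P[U']$ or in some $P[U_i\cup I_i]$.

Conversely, let $\varphi$ be a match of $P$. Its image lies in $X=N_T^d[\varphi(H)]$, which $\mathcal F$ decomposes. At each node $(W,S)$ of that decomposition, put

$$U=\varphi^{-1}(\partial W),\qquad\psi=\varphi|_U,\qquad I=\varphi^{-1}(\operatorname{int}W).$$

Every neighbor of a vertex of $\operatorname{int}W$ lies in $\operatorname{int}W\cup\partial W$, so this is a state. The states of the children form a compatible choice for their parent. By induction, each of these gates contains $\varphi|_I$.

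Thus the gate with $W=\Phi$, $U=\emptyset$ and $I=V(P)$ holds exactly the matches.

(b) Choose $T$ to extend the given drawing of $G$. A *dart* is an edge directed away from one of its ends. A region *owns* a dart if it contains the face that follows the dart clockwise around that end. Since region boundaries are cycles, the darts owned by $W$ at a vertex of $\partial W$ form one linearly ordered interval.

Add to each state, for every $u\in U$, a possibly empty linear interval $J_u$ of the clockwise order of the darts at $u$. If $U\ne\emptyset$, require $I$ to be the union of the components of $P-U$ entered by these darts. If $U=\emptyset$, then $I$ is $\emptyset$ or $V(P)$. There are now $k^{O(\sqrt h)}n^{O(1)}$ states, regardless of $c(P)$.

A completion must also preserve the cyclic order at the vertices of $I$, and map each $J_u$ in order into the interval owned by $W$. For a single face, we check this directly.

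Compatibility gets one more condition. For each $u\in U'$, concatenate the intervals of the children in the order in which their regions occur around $\psi'(u)$, using an empty interval when $u\notin U_i$. The result must be $J_u$ if $u\in U$, and the full cyclic order at $u$ otherwise. With this condition, each gate again contains only completions.

For an ordered match $\varphi$, let $J_u$ consist of the darts at $u$ whose images are owned by $W$. This is an interval. It contains every dart from $u$ to $I$, and all its darts end in $U\cup I$. Since $P$ is connected, these intervals determine $I$ as required. The induction from (a) now applies. □

### 3.4. Computational Considerations

The circuit supports the usual tasks of query processing.

**Corollary 3.7.** *Under the hypotheses of either part of Theorem 3.6, the following can be done within the corresponding time bound:*

*(a) find a cheapest match, given a cost for assigning each query vertex to each data vertex;*

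*(b) list all matches without repetition, with the bound applying to the delay between outputs;*

*(c) estimate the number of matches within a factor $1\pm\varepsilon$, with probability at least $2/3$ and an extra factor $\varepsilon^{-O(1)}$ in the time.*

*Proof.* For (a), evaluate the circuit with minimum at union gates and addition at product gates.

For (b), delete the input maps that conflict with a given partial assignment. Evaluating the circuit then tests whether that assignment extends to a match. Backtracking with this test uses $O(kn)$ evaluations between outputs.

For (c), encode a map by the Boolean variables "$v$ is mapped to $x$". The circuit becomes a decomposable negation normal form: negations occur only at inputs, and the arguments of each conjunction use disjoint variables. Counting the satisfying assignments of such circuits admits a fully polynomial randomized approximation scheme (Meel and de Colnet, 2024). □

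The algorithm needs only the number $h$, and never the hub cover itself. The family $\mathcal F$ depends only on the data graph, $h$ and $d$, so it can serve as an index for many queries. The constants in our bounds are large, and we make no claim about practical speed.

## 4. Hard Instances

We now show that the exponent $\sqrt h$ is tied to the complexity of finding cliques. The reduction passes through the standard grid tiling encoding of Clique (Cygan et al., 2015, Chapter 14). Each cell of the grid becomes a wheel whose rim can slide, and the position of the rim records a choice.

**Theorem 4.1.** *Given an $N$-vertex graph and an integer $3\le\kappa\le N$, one can construct in polynomial time an unlabeled planar graph $G$ and an unlabeled 3-connected planar query $P$ with a hub cover of size at most $3\kappa^2$. A match exists if and only if the given graph has a $\kappa$-clique.*

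*Consequently, matching such queries is W[1]-hard with parameter $h$. An algorithm with running time $f(h)n^{o(\sqrt h)}$ would solve $\kappa$-Clique in time $f'(\kappa)N^{o(\kappa)}$, and so would such an algorithm for ordered matches.*

*Proof.* We may assume that the given graph has an edge. Let $\Gamma$ be the $\kappa\times\kappa$ grid with each row closed into a cycle. It is planar and 3-edge-connected, and its degrees are 3 or 4.

A diagonal cell may choose any pair $(a,a)$ with $a\in[N]$. Any other cell may choose any ordered pair of adjacent vertices of the given graph. Neighbors in a row must agree in the first coordinate, and neighbors in a column must agree in the second. We call this coordinate the *value* of the choice on that edge of $\Gamma$. Consistent choices exist exactly when there is a $\kappa$-clique.

Number the cells $\nu=1,\dots,\kappa^2$, and put $b=N^2$ and $D=3b^4$. For a cell $\nu$ of degree $g$, put $\Lambda=120\nu D/g$. List its edges clockwise as $e_0,\dots,e_{g-1}$, with indices taken modulo $g$.

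For each $j$, give the choices $\sigma$ of the cell distinct ranks in $\{0,\dots,b-1\}$, sorted by their value on $e_j$. For every edge of $\Gamma$, use increasing order at one end and decreasing order at the other. Define

$$o_j(\sigma)=3b^j\operatorname{rank}_j(\sigma)<D.$$

Different indices use different powers of $b$, and ranks differ by less than $b$. Hence

$$o_j(\sigma')-o_{j+1}(\sigma'')=o_j(\sigma)-o_{j+1}(\sigma)\quad\Longrightarrow\quad\sigma'=\sigma''=\sigma. \tag{3}$$

*The data graph.* For each cell $\nu$, build a graph $O_\nu$ from the following parts, for $j=0,\dots,g-1$:

- a *port*, which is a path $x_{j,0},\dots,x_{j,\Lambda-1}$;
- a *selector*, which is a path $q_{j,2D},\dots,q_{j,1}$, together with the edge $q_{j,1}x_{j+1,0}$;
- for each choice $\sigma$, the edge $x_{j,\Lambda-1}q_{j,t}$ with $t=D+o_j(\sigma)-o_{j+1}(\sigma)$.

Add a vertex $z_\nu$ adjacent to all of $O_\nu$. For each edge $e$ of $\Gamma$ and each $a\in[N]$, add a vertex $y_{e,a}$. At each end of $e$, where $e=e_j$, join $y_{e,a}$ to $x_{j,o_j(\sigma)}$ and $x_{j,o_j(\sigma)+1}$ for every choice $\sigma$ of value $a$ on $e$.

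To see that $G$ is planar, draw the ports and selectors of a cell alternately around a circle, with $z_\nu$ inside. The edges $x_{j,\Lambda-1}q_{j,t}$ are nested arcs outside the selectors. Along each edge $e$ of $\Gamma$, two ports face each other with their values in the same order. The vertices $y_{e,a}$ fit between them without crossings.

*The query.* For each cell, take a wheel whose rim has length $g(\Lambda+D)$. Its $j$-th *marked edge* joins the rim positions $j(\Lambda+D)$ and $j(\Lambda+D)+1$. For each edge $e$ of $\Gamma$, add a vertex $y_e$ adjacent to the four ends of the two corresponding marked edges. Call these five vertices a *link*.

The query is planar. The wheel centers and the vertices $y_e$ form a hub cover of size at most $3\kappa^2$.

Delete any two vertices of $P$. Each wheel stays connected, each surviving $y_e$ keeps a neighbor, and at most two of the disjoint links are damaged. Since $\Gamma$ is 3-edge-connected, the remaining graph is connected. So $P$ is 3-connected.

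*Equivalence.* The forward path from $x_{j,o}$ to $x_{j+1,o'}$ that enters the selector at $q_{j,t}$ has length

$$\Lambda+t+o'-o. \tag{4}$$

Suppose that consistent choices are given. In a cell with choice $\sigma$, map the center to $z_\nu$ and the $j$-th marked edge to $x_{j,o_j(\sigma)}x_{j,o_j(\sigma)+1}$. Route the rim through the selector edges of $\sigma$. By (4), consecutive marked edges start at distance $\Lambda+D$ along this cycle, as required. Map each $y_e$ to $y_{e,a}$, where $a$ is the common value on $e$. This is a match.

Conversely, consider any match. Every vertex of $G$ other than the $z_\nu$ has degree at most $4b$, so each wheel center maps to some $z_\mu$. Its rim then maps to a cycle of $O_\mu$. Such a cycle either has at most $2D+1$ vertices, or traverses all the ports and has length strictly between $120\mu D$ and $120\mu D+8D$. The rim of cell $\nu$ has length $120\nu D+gD$, so $\mu=\nu$.

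The image of $y_e$ has neighbors in the graphs of both end cells of $e$, so it is some $y_{e,a}$. The offsets in a port are distinct multiples of 3. Hence the $j$-th marked edge of a cell maps to $x_{j,o_j(\sigma_j)}x_{j,o_j(\sigma_j)+1}$ for some choice $\sigma_j$. The choices obtained at the two ends of $e$ both have value $a$.

The $g\ge3$ marked edges occur in the same cyclic order as the ports, so the rim runs forward. By (4), for each $j$ there is a choice $\sigma$ with

$$o_j(\sigma_j)-o_{j+1}(\sigma_{j+1})=o_j(\sigma)-o_{j+1}(\sigma).$$

By (3), $\sigma_j=\sigma_{j+1}$. Each cell thus makes a single choice, and these choices are consistent.

The consequences for ordinary matches follow from $n=N^{O(1)}$. For ordered matches, recall Whitney's theorem that a 3-connected planar graph has only one system of cyclic orders, up to reflection. Every match of $P$ is therefore ordered for one of two drawings of $P$, and we can test both. □

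## 5. Conclusion

On planar data graphs, a small hub cover makes matching provably easier for 3-connected queries, and for all connected queries when matches must respect the drawings. The exponent is $O(\sqrt h)$, and reducing its order would reduce the order of the exponent for Clique. For unrestricted queries, even a single hub does not prevent $\mathcal{NP}$-completeness.

Three questions remain open. Our circuit may represent a match more than once, so it does not count matches exactly. The queries of Section 4 have large treewidth, and 3-connected queries of bounded treewidth might admit time $f(h)n^{O(1)}$. Finally, we do not know whether Theorem 3.5 has an analogue without logarithmic losses for $K_{3,t}$-minor-free graphs.
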